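# Sharp Volume Bounds for Relaxations of Bilinear Terms over Two-dimensional Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global solver can strengthen the McCormick relaxation of a product $xy$ by projecting its linear relaxation onto the $(x,y)$-plane and convexifying the product over the projection $K$. Müller, Serrano, and Gleixner approximate $K$ by a polygon $P$ with at most eight edges and prove that $K$ has at least half the area of $P$. The resulting relaxation, however, is three-dimensional. We prove that the convex hull of the graph of $xy$ over $K$ has at least $3/8$ of the volume of the hull over $P$. The proof rests on a comparison that holds for every planar convex body: if it fills a fraction $\rho$ of its bounding box, then its hull fills between $\rho/2$ and $\rho$ of the McCormick tetrahedron. We also show that convexifying over $P$ removes at most two thirds of the part of the tetrahedron above $P$. All of these constants are optimal.

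## 1 Introduction

Spatial branch-and-bound solvers handle a nonconvex quadratically constrained program by giving each product of two variables an auxiliary variable. This leads to constraints of the form

$$X=xy,\qquad (x,y)\in K,$$

where the convex set $K\subset\mathbb R^2$ is known to contain all feasible pairs. The tightest convex relaxation of such a constraint is

$$H(K):=\operatorname{conv}\{(x,y,xy)\mid (x,y)\in K\}.$$

We write $V(K)$ for the volume of $H(K)$ and $|K|$ for the area of $K$. Over the unit square, the hull is the tetrahedron given by the McCormick inequalities [1, 12]

$$\max\{0,x+y-1\}\le X\le\min\{x,y\}. \tag{1}$$

For every axis-parallel box $B$ we have $V(B)=|B|^2/6$.

Müller, Serrano, and Gleixner [13] take $K$ to be the projection of the solver's linear relaxation. With at most eight linear programs, they compute its bounding box $B$ and a polygon $P$ with $K\subseteq P\subseteq B$. They then separate over $H(P)$. Their guarantee for this approximation is the sharp area bound $|K|\ge|P|/2$.

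Two examples show why area alone does not settle the quality of the relaxation. First, the box $[0,1]\times[0,\varepsilon]$ has hull volume $\varepsilon^2/6$. A strip of the same area along the diagonal of the unit square has hull volume close to $\varepsilon/6$.

Second, let $D$ be the rhombus spanned by the midpoints of the sides of the unit square. In the coordinates

$$u=\frac{x+y-1}{2},\qquad v=\frac{x-y}{2},\qquad xy=u^2-v^2+u+\frac14, \tag{2}$$

it is given by $|u|,|v|\le\frac14$. On $D$, the function $u^2-v^2$ lies between the convex function $u^2-\frac1{16}$ and the concave function $\frac1{16}-v^2$. Integrating their difference gives

$$V(D)\le\frac1{24}. \tag{3}$$

Thus $D$ keeps half of the square but at most a quarter of the tetrahedron.

This raises three questions:

1. How closely do the areas of $K$ and $B$ determine $V(K)$?
2. How much weaker than $H(K)$ can $H(P)$ be?
3. How much stronger than the McCormick relaxation over $P$ can $H(P)$ be?

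We answer each with an optimal constant. Our first contribution is the estimate

$$\frac12\cdot\frac{|K|}{|B|}\;\le\;\frac{V(K)}{V(B)}\;\le\;\frac{|K|}{|B|}, \tag{4}$$

valid for every convex body $K$ with bounding box $B$. Second, we prove $V(K)\ge\frac38V(P)$, the three-dimensional counterpart of the area bound of [13]. Third, we prove that $H(P)$ fills at least one third of the McCormick relaxation over $P$.

Section 2 reviews earlier work and collects basic facts. Section 3 proves (4), and Section 4 treats the polygon $P$. Section 5 closes with two open questions.

## 2 Background

This section summarizes related work on envelopes and volumes, describes the polygon of [13], and records the properties of $V$ that we use. A *convex body* is a compact convex subset of $\mathbb R^2$ with nonempty interior.

**Envelopes on non-rectangular domains.** Linderoth [10] determined the envelopes of $xy$ on certain triangles, and Locatelli [11] gave an algorithm for all convex polygons. Göß, Krause, Kuchlbauer, and Kuen [7] recently extended it to nonconvex polygons. Zhu, He, and Tawarmalani [16] approximate the domain by unions of axis-parallel boxes and obtain polyhedral relaxations that converge to the hull. Even on a convex polygon, the envelopes have affine, quadratic, and rational pieces whose arrangement depends on the polygon. Our proofs avoid these formulas.

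**Volumes of relaxations.** Comparing relaxations by volume goes back to Lee and Morris [9]. Exact volumes are known for particular families, such as trilinear monomials on boxes [15], products with bounds on their value [2], and monomials on wedges [3]. For projected domains, volume reductions are measured experimentally in [7]. The closest result to ours is the area bound [13, Theorem 1]. We are not aware of an earlier worst-case bound on $V(K)/V(P)$, or of an estimate like (4).

**The projection algorithm.** Let $K$ be a convex body with bounding box $B$. The center of $B$ lies in $K$ [13, Lemma 1]. For $k=1,\dots,4$, let $p^k$ be the last point of $K$ on the segment from the center to the $k$-th corner of $B$. If that corner is not in $K$, the algorithm of [13] finds a linear inequality that is valid for $K$, tight at $p^k$, and violated by the corner. We call any polygon $P$ obtained from $B$ by adding one such inequality for each corner outside $K$ a *projected relaxation* of $K$.

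**Basic properties of the hull volume.** Write $f(x,y):=xy$. Let $\operatorname{cav}_K$ and $\operatorname{vex}_K$ be the concave and convex envelopes of $f$ on $K$, and put

$$W^+(K):=6\int_K(\operatorname{cav}_K-f),\qquad W^-(K):=6\int_K(f-\operatorname{vex}_K).$$

Then $W:=W^++W^-=6V$, and the unit square has $W=1$.

Translations preserve $W^\pm$, and reflection in a coordinate axis exchanges $W^+$ and $W^-$. Scaling the axes by $\lambda,\mu>0$ multiplies both by $(\lambda\mu)^2$. We may therefore take $B=[0,1]^2$ in all proofs. Enlarging the domain moves the envelopes apart, so

$$W^\pm(K)\ge\sum_iW^\pm(L_i) \tag{5}$$

whenever the compact convex sets $L_i\subseteq K$ have disjoint interiors.

Every convex combination $z=\sum_i\lambda_iz^i$ satisfies

$$\sum_i\lambda_if(z^i)-f(z)=\sum_{i<j}\lambda_i\lambda_jf(z^i-z^j).$$

This identity is standard in the study of piecewise linear interpolation, see [5, 14]. On a segment with vector $d$, it shows that the affine interpolant exceeds $f$ by $f(d)/6$ on average. On a triangle $T$ with edge vectors $e^1,e^2,e^3$, the affine interpolant $g_T$ satisfies

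$$I(T):=6\int_T(g_T-f)=\frac{|T|}2\sum_{i=1}^3f(e^i). \tag{6}$$

Since $g_T$ lies between the envelopes, $W^+(T)\ge I(T)$ and $W^-(T)\ge-I(T)$.

## 3 Hull volume and area

We prove the two inequalities in (4) separately. The upper bound has to control all triangulations of inscribed polygons, while the lower bound needs one good decomposition for each envelope.

### 3.1 Upper bound

For a compact convex set $L$, define

$$L^{\searrow}:=\{(\max\{x,x'\},\min\{y,y'\})\mid (x,y),(x',y')\in L\}.$$

Define $L^{\nwarrow}$, $L^{\nearrow}$, and $L^{\swarrow}$ by the other three choices of maximum and minimum. Each of these compact sets contains $L$ and fills in one corner of its bounding box. Put $R(L):=|L^{\searrow}\setminus L|$, $R'(L):=|L^{\nwarrow}\setminus L|$, and

$$\Psi(L):=2\int_0^{|L|}\min\{R(L)+\tau,\;R'(L)+|L|-\tau\}\,d\tau .$$

The next two lemmas show that $\Psi$ dominates the interpolation error of any triangulation by chords.

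**Lemma 1.** If a line cuts a convex body $L$ into $L_1$ and $L_2$, then $\Psi(L_1)+\Psi(L_2)\le\Psi(L)$.

*Proof.* Write the line as $\alpha x+\beta y=\gamma$ with $\alpha\ge0$. Let $L_1$ be the part in the halfplane $\alpha x+\beta y\ge\gamma$.

Every point of $L_1^{\searrow}$ arises by moving a point of $L_1$ to the right, so it stays in this halfplane. Hence $L_1^{\searrow}\setminus L_1\subseteq L^{\searrow}\setminus L$, and $R(L_1)\le R(L)$. In the same way, $R'(L_2)\le R'(L)$. The inclusions $L_1^{\nwarrow}\subseteq L^{\nwarrow}$ and $L_2^{\searrow}\subseteq L^{\searrow}$ give

$$R'(L_1)+|L_1|\le R'(L)+|L|,\qquad R(L_2)\le R(L)+|L_1|.$$

So the integrand of $\Psi(L_1)$ at $\tau$ is at most that of $\Psi(L)$ at $\tau$. The integrand of $\Psi(L_2)$ at $\tau$ is at most that of $\Psi(L)$ at $\tau+|L_1|$. Integration proves the lemma. ∎

**Lemma 2.** Every triangle $T$ satisfies $I(T)\le\Psi(T)$.

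*Proof.* Let $S$ be the sum of $f(e)/2$ over the edges $e$ of positive slope that bound $T$ from below. Let $S'$ be the same sum for the edges of positive slope that bound $T$ from above.

An edge counted in $S$ splits its own bounding box into two right triangles of area $f(e)/2$. The lower one lies in $T^{\searrow}$ and does not overlap $T$. The upper one lies in $T^{\nwarrow}$. The $x$-ranges of different lower edges do not overlap. Therefore $S\le R(T)$ and $S\le R'(T)+|T|$, so the integrand of $\Psi(T)$ is at least $S$ at $\tau=0$.

By symmetry, the integrand is at least $S'$ at $\tau=|T|$. It is concave in $\tau$, and so $\Psi(T)\ge|T|(S+S')\ge I(T)$. ∎

**Theorem 1.** Let $K$ be a convex body with bounding box $B$. Then

$$V(K)\le\frac16\,|K|\,|B|,$$

with equality for $K=B$.

*Proof.* Let $Z\subset\partial K$ be finite and not contained in a line. The upper boundary of $\operatorname{conv}\{(z,f(z))\mid z\in Z\}$ is the graph of a function $g_Z$, which interpolates $f$ on a triangulation of $\operatorname{conv}Z$. All vertices lie on $\partial K$, so every interior edge is a full chord. The triangles can therefore be cut out of $K$ by successive line cuts. Lemmas 1 and 2 and $\Psi\ge0$ give

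$$6\int_{\operatorname{conv}Z}(g_Z-f)\le\Psi(K).$$

Since $f$ is affine on horizontal chords, $H(K)$ is the convex hull of the graph of $f$ over $\partial K$. As $Z$ increases to a dense subset of $\partial K$, the uniformly bounded functions $g_Z$ thus converge to $\operatorname{cav}_K$ in the interior of $K$. It follows that $W^+(K)\le\Psi(K)$.

Bound the minimum in $\Psi(K)$ by its first argument on $[0,|K|/2]$ and by its second argument on the rest. This yields

$$W^+(K)\le|K|\left(\tfrac12|K|+|K^{\searrow}\setminus K|+|K^{\nwarrow}\setminus K|\right).$$

By reflection, the same bound holds for $W^-(K)$ with $K^{\nearrow}$ and $K^{\swarrow}$.

The four corner regions are disjoint. Indeed, a point in two of them would have points of $K$ on both sides of it along a horizontal or vertical line, and would belong to $K$. Their areas therefore sum to at most $|B|-|K|$. Adding the two bounds gives $W(K)\le|K||B|$. ∎

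### 3.2 Lower bound

We need three lemmas. The first uses parallel chords and a moment comparison of Favard–Berwald type [4].

**Lemma 3.** If a compact convex set $L$ contains a segment with vector $d$, then $W^+(L)\ge\frac12|L|f(d)$.

*Proof.* We may assume that $|L|>0$, that $f(d)>0$, and that $d$ is a longest chord in its direction. Let $\ell(\tau)d$ be the vector of the chord on the line $\det(d,z)=\tau$. The function $\ell$ is concave on its support and has maximum $1$. Interpolation along these chords gives

$$|L|=\int\ell,\qquad W^+(L)\ge f(d)\int\ell^3 .$$

The length $\mu(h)$ of $\{\ell\ge h\}$ is concave and nonnegative on $(0,1]$, so $\mu(h)/(1-h)$ is nondecreasing. The function $(3h^2-\frac12)(1-h)$ has integral zero on $[0,1]$ and changes sign once, from negative to positive. Hence

$$\int\ell^3-\frac12\int\ell=\int_0^1\left(3h^2-\tfrac12\right)\mu(h)\,dh\ge0 . \qquad ∎$$

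The second lemma is the main tool. It says that in the region between two chords of nonnegative slope, the contributions of the two chords add up.

Call a compact convex set a *band* if its boundary consists, counterclockwise, of a segment $[z^0,w^0]$, an arc from $w^0$ to $w^1$, the segment $[w^1,z^1]$, and an arc from $z^1$ to $z^0$, such that

- the vectors $d^i:=w^i-z^i$ are nonnegative, and
- on both arcs, traversed from index $0$ to index $1$, the coordinate $x$ is nonincreasing and $y$ is nondecreasing.

Each of the four pieces may be a single point.

The proof moves a chord across the band while keeping its value of $f$ above an affine function of the swept area. The idea is analogous to the concavity of the squared isoperimetric profile of a planar convex body [8], although we do not use that result.

**Lemma 4.** Every band $L$ satisfies $|f(d^1)-f(d^0)|\le2|L|$ and

$$W^+(L)\ge\tfrac12|L|\left(f(d^0)+f(d^1)\right).$$

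*Proof.* Write $z^1-z^0=(-\alpha,\beta)$, $w^1-w^0=(-\alpha',\beta')$, and $\bar d=(d^0+d^1)/2$. Then

$$f(d^1)-f(d^0)=\bar d_1(\beta'-\beta)+\bar d_2(\alpha-\alpha').$$

Twice the area of the quadrilateral $z^0w^0w^1z^1$ is $\bar d_1(\beta+\beta')+\bar d_2(\alpha+\alpha')$. All six numbers are nonnegative, which proves the first assertion.

For the second, assume $|L|>0$. Subdivide both arcs finely, and let $L'$ be the resulting inscribed polygon, which is again a band. Let $\varepsilon$ be the sum of $|f(e)|$ over the edges $e$ of its two arcs. As the mesh tends to zero, $\varepsilon\to0$ and $|L'|\to|L|$. By the first assertion,

$$\theta:=\frac{f(d^1)-f(d^0)}{2|L'|}\in[-1,1].$$

Consider a chord $[z,w]$ joining a vertex of the $z$-arc to a vertex of the $w$-arc, and put $d=w-z$. Let $A$ be the area of the part of $L'$ between it and $[z^0,w^0]$. The function

$$F:=f(d)-2\theta A$$

has the value $f(d^0)$ on both end chords.

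Orient the arcs from index $0$ to index $1$. Let $e=(-\alpha,\beta)$ now denote an edge at $z$, and $e'=(-\alpha',\beta')$ an edge at $w$. Convexity gives

$$\det(d,e)=\beta d_1+\alpha d_2\ge0,\qquad\det(d,e')=\beta'd_1+\alpha'd_2\ge0. \tag{7}$$

Moving $z$ by $\pm e$ changes $F$ by $\pm\Lambda+f(e)$, and moving $w$ by $\pm e'$ changes it by $\pm\Lambda'+f(e')$, where

$$\Lambda=(1-\theta)\alpha d_2-(1+\theta)\beta d_1,\qquad\Lambda'=(1-\theta)\beta'd_1-(1+\theta)\alpha'd_2 .$$

Call a move *good* if its term $\pm\Lambda$ or $\pm\Lambda'$ is nonnegative.

We maintain a rear chord and a front chord, initially $[z^0,w^0]$ and $[z^1,w^1]$. In each step, one endpoint of one chord moves along one edge toward the other chord. We show that a good move exists until the chords coincide. Only signs matter here, so normalize $\alpha+\beta=\alpha'+\beta'=1$. By convexity, $\beta$ and $\alpha'$ are then nondecreasing along the arcs, and $\alpha$ and $\beta'$ are nonincreasing. Suppose that no move is good.

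**Case 1: edges remain on both arcs.** For the rear chord, $\Lambda<0$ and $\Lambda'<0$. By (7), one coordinate of $d$ is nonnegative, and the two inequalities then force both to be positive. Multiplying them gives

$$(1-\theta)^2\alpha\beta'<(1+\theta)^2\alpha'\beta$$

for the first remaining edges. For the front chord, $\Lambda>0$ and $\Lambda'>0$. The same argument gives the opposite strict inequality for the last remaining edges. This contradicts the monotonicity along the arcs.

**Case 2: the chords share an endpoint.** After a point reflection if necessary, this endpoint is $z$. For the rear chord, $\Lambda'<0$ and (7) imply $d_2>0$. For the front chord, $\Lambda'>0$ and (7) imply $d_1>0$. The $w$-arc runs left and up, so $d$ is positive for both chords. From rear to front, $\beta'd_1$ does not increase and $\alpha'd_2$ does not decrease. Thus $\Lambda'$ cannot pass from negative to positive, a contradiction.

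Good moves therefore cut $L'$ into a sequence of triangles, each bounded by two consecutive chords and one edge. Every edge is used once, so every chord in the sequence satisfies

$$f(d)\ge f(d^0)+2\theta A-\varepsilon.$$

Apply (5) and (6) to these triangles. The trapezoidal rule is exact for affine functions of $A$, and hence

$$W^+(L)\ge\int_0^{|L'|}\left(f(d^0)+2\theta A\right)dA-\tfrac32\varepsilon|L'|=\tfrac12|L'|\left(f(d^0)+f(d^1)-3\varepsilon\right).$$

Letting the mesh tend to zero completes the proof. ∎

The third lemma supplies long chords at which to split the bands. Its first step adapts the classical continuity argument for quartering a region by two perpendicular lines [6].

**Lemma 5.** Every convex body $K$ has two area-bisecting chords with slopes $m$ and $-m$, for some $m>0$, whose vectors $d^+$ and $d^-$ satisfy

$$2\sqrt{f(d^+)\,|f(d^-)|}=|\det(d^+,d^-)|\ge|K|.$$

*Proof.* The equality holds for any two vectors of opposite slopes. The bisecting lines of slopes $\pm m$ depend continuously on $m$. The area of the part of $K$ to the right of both tends to $0$ as $m\to0$ and to $|K|/2$ as $m\to\infty$. For some $m$, all four sectors therefore have equal area. The lines then cross in the interior of $K$.

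Choose affine coordinates in which the crossing point is the origin and $d^+,d^-$ are the unit vectors. We have to show that $|K|\le1$ in these coordinates. The chords end at $(\lambda,0)$, $(-\lambda',0)$, $(0,\mu)$, and $(0,-\mu')$, where $\lambda+\lambda'=\mu+\mu'=1$.

Fix a supporting line at each endpoint. At $(\lambda,0)$ and $(0,\mu)$, write the valid inequalities as $x/\lambda+\alpha y\le1$ and $\beta x+y/\mu\le1$. Then $\xi:=\alpha\mu\le1$ and $\eta:=\beta\lambda\le1$. Put $\nu:=(\xi+\eta)/2$, and let $S$ be the area of $K$ in the first quadrant.

If $\xi\eta<1$, the two inequalities cut a region of area $\lambda\mu(1-\nu)/(1-\xi\eta)$ out of this quadrant. Since $\xi\eta\le\nu^2$ and $\nu<1$, we obtain

$$\frac1S\ge\frac{1+\nu}{\lambda\mu}=\frac1{\lambda\mu}+\frac{\alpha}{2\lambda}+\frac{\beta}{2\mu}.$$

This also holds if $\xi\eta\ge1$, because then either $\nu\le-1$, or $\xi=\eta=1$ and $S=\lambda\mu/2$.

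Add the corresponding inequalities for all four quadrants. Each supporting line contributes opposite terms to its two adjacent quadrants. What remains is

$$\frac{16}{|K|}\ge\left(\frac1\lambda+\frac1{\lambda'}\right)\left(\frac1\mu+\frac1{\mu'}\right)\ge16 . \qquad ∎$$

We now fix notation for a convex body $K$ with bounding box $[0,1]^2$. Number the corners $(0,0),(1,0),(1,1),(0,1)$ by $k=1,\dots,4$. Choose points $q^1,\dots,q^4\in K$ on the bottom, right, top, and left sides, and set $q^0:=q^4$. Let

$$Q:=\operatorname{conv}\{q^1,\dots,q^4\},\qquad a:=|Q|.$$

Let $\Delta_k$ be the possibly degenerate triangle spanned by $q^{k-1}$, $q^k$, and corner $k$. Its area is $t_k=\frac12|f(q^k-q^{k-1})|$, and $\sum_kt_k=1-a$.

**Theorem 2.** Let $K$ be a convex body with bounding box $B$. Then

$$V(K)\ge\frac1{12}\,|K|\,|B|,$$

with equality for the rhombus $D$. More precisely, for $B=[0,1]^2$,

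$$W(K)\ge\tfrac12|K|\left(1-a+\sqrt{a|K|}\right). \tag{8}$$

*Proof.* Since $a\le|K|$, it suffices to prove (8). Equality for $D$ then follows from (3).

Let $\Gamma_k$ be the counterclockwise arc of $\partial K$ from $q^{k-1}$ to $q^k$, and let $K_k:=K\cap\Delta_k$. Put

$$L^+:=Q\cup K_1\cup K_3,\qquad L^-:=Q\cup K_2\cup K_4 .$$

The set $L^+$ is a band with end chords $[q^1,q^2]$ and $[q^4,q^3]$. In particular, $|t_2-t_4|\le|L^+|$ by Lemma 4.

For $z,w\in\partial K$ with $w-z$ positive, let $A(z,w)$ be the area of the part of $K$ below the line through $z$ and $w$. Define

$$G(z,w):=t_2\,A(z,w)+t_4\left(|K|-A(z,w)\right)+\tfrac12|L^+|\,f(w-z).$$

If $z\in\Gamma_1$ and $w\in\Gamma_3$, the chord $[z,w]$ splits $L^+$ into two bands. Apply Lemma 4 to these bands and Lemma 3 to $K_2$ and $K_4$. The four bounds sum to $G(z,w)$, so (5) gives $W^+(K)\ge G(z,w)$.

Now let $[z,w]$ be the bisecting chord of positive slope from Lemma 5. Every point of $\Gamma_1$ has an outer normal with nonpositive coordinates, so $w\notin\Gamma_1$. If $w$ lies on $\Gamma_2$ or $\Gamma_4$, slide it along this arc until it reaches $\Gamma_3$. Its velocity $\dot w$ is nonnegative. With $d=w-z$, we therefore have almost everywhere during the motion

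$$\frac{d}{d\tau}f(d)=d_1\dot w_2+d_2\dot w_1\ge|\det(d,\dot w)|=2|\dot A|.$$

Because $|t_2-t_4|\le|L^+|$, the value of $G$ does not decrease. Slide $z$ to $\Gamma_1$ in the same way. The bound $W^+(K)\ge G$ thus also holds for the original bisecting chord. Together with its mirror image, this gives

$$\begin{aligned}
W^+(K)&\ge\tfrac12|K|(t_2+t_4)+\tfrac12|L^+|\,f(d^+),\\
W^-(K)&\ge\tfrac12|K|(t_1+t_3)+\tfrac12|L^-|\,|f(d^-)|.
\end{aligned}$$

Add these inequalities, and use the arithmetic–geometric mean inequality and Lemma 5:

$$W(K)\ge\tfrac12|K|\left(1-a+\sqrt{|L^+||L^-|}\right).$$

Finally, $|L^+||L^-|=(a+|K_1|+|K_3|)(a+|K_2|+|K_4|)\ge a|K|$. ∎

**Remark 1.** Theorems 1 and 2 turn any area guarantee into a volume guarantee. If $K'$ is a convex body with $K\subseteq K'\subseteq B$ and $|K|\ge\lambda|K'|$, then $V(K)\ge\frac\lambda2V(K')$. For projected relaxations, the area bound of [13] gives the constant $1/4$ in this way. The optimal constant needs the finer argument of the next section.

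## 4 Volume guarantees for projected relaxations

Call a polygon a *clipped square* if it arises from $[0,1]^2$ by cutting off a possibly degenerate right triangle at each corner, where the two legs on each side have total length at most one. The quadrilateral $Q$ is a clipped square. So is every projected relaxation with $B=[0,1]^2$, as the proof of Theorem 3 will show.

**Lemma 6.** Every clipped square $P$ satisfies $W(P)\ge|P|(1-|P|)$.

*Proof.* Let $\tau_k$ be the area removed at corner $k$. The polygon is a band whose end chords are the cuts at corners $2$ and $4$. Lemma 4 gives $W^+(P)\ge|P|(\tau_2+\tau_4)$. By reflection, $W^-(P)\ge|P|(\tau_1+\tau_3)$. ∎

### 4.1 Comparison with the exact projection

We can now determine how much volume is lost by using $P$ in place of $K$. The extremal family and the eight boundary points $p^k,q^k$ are taken from the proof of the area bound in [13].

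**Theorem 3.** Let $K$ be a convex body with bounding box $B$, and let $P$ be a projected relaxation of $K$. Then

$$V(K)\ge\frac1{16}\,|P|\,|B|\qquad\text{and}\qquad\frac{V(K)}{V(P)}\ge\frac38 .$$

Neither constant can be increased.

*Proof.* Let $B=[0,1]^2$. We begin with sharpness. In the coordinates (2), let

$$K_\varepsilon:=\{|u|+|v|/\varepsilon\le\tfrac12\},\qquad P_\varepsilon:=B\cap\{|x-y|\le\varepsilon\},\qquad0<\varepsilon<1.$$

Then $P_\varepsilon$ is a projected relaxation of $K_\varepsilon$, with $|K_\varepsilon|=\varepsilon$ and $|P_\varepsilon|=2\varepsilon-\varepsilon^2$. On $K_\varepsilon$ we have $u^2\le|u|/2$, and therefore

$$u^2-\frac{\varepsilon^2}4\le u^2-v^2\le\frac14-\frac{|v|}{2\varepsilon}.$$

The left side is convex and the right side is concave. The averages of $u^2$ and $|v|/\varepsilon$ over $K_\varepsilon$ are $\frac1{24}$ and $\frac16$. Hence $V(K_\varepsilon)\le\varepsilon/8+\varepsilon^3/4$. Lemma 6 gives $V(P_\varepsilon)\ge\varepsilon/3-O(\varepsilon^2)$. Letting $\varepsilon\to0$ rules out larger constants.

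We turn to the inequalities. By Theorem 1, the first implies the second. It remains to show that $W(K)\ge\frac38|P|$.

Consider corner $1$, and write $q^1=(h,0)$, $q^4=(0,l)$, and $p^1=(\gamma/2,\gamma/2)$. Put $s:=(h+l)/2$ and $t:=t_1=hl/2$. If $\gamma>0$, the inequality added at this corner can be written as $\alpha x+\beta y\ge1$ with

$$\alpha h\ge1,\qquad\beta l\ge1,\qquad\alpha+\beta=2/\gamma .$$

It cuts off a triangle inside $\Delta_1$ of area $1/(2\alpha\beta)\ge\gamma^2/2$. Moreover, $p^1\in\Delta_1$ and $\gamma\le2hl/(h+l)\le s$. If $\gamma=0$, nothing is cut off, and again $p^1\in\Delta_1$ and $\gamma\le s$.

The triangle $T_1:=\operatorname{conv}\{q^4,p^1,q^1\}$ lies in $K\cap\Delta_1$. Put

$$\kappa:=4|T_1|=4t-2\gamma s,\qquad\omega:=\kappa(\kappa+4\gamma s-\gamma^2).$$

The values of $f$ on the edge vectors of $T_1$ sum to $-(2t+\gamma s-\gamma^2/2)$. By (6), $W(T_1)\ge\omega/16$. The inequalities $hl\le s^2$ and $(1-h)(1-l)\ge0$ give the upper and lower restrictions on $\kappa$ in

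$$0\le\gamma\le s\le1,\qquad0\le\kappa\le2s(s-\gamma),\qquad2(2-\gamma)s\le2+\kappa. \tag{9}$$

Define $s_k,\gamma_k,\kappa_k,\omega_k$, and $T_k$ in the same way at every corner. Let

$$\rho:=a+\sum_k|T_k|,\qquad\sigma:=1-\frac12\sum_k\gamma_k^2,\qquad\Omega:=\frac1{16}\sum_k\omega_k .$$

Then $a\le\rho\le|K|$ and $|P|\le\sigma$, so it suffices to prove $W(K)\ge\frac38\sigma$. The legs of the triangles $\Delta_k$ make up the perimeter of the square. Together with the definitions, this gives

$$\sum_ks_k=2,\quad\sum_k\gamma_ks_k=2(1-\rho),\quad\sum_k\gamma_k^2=2(1-\sigma),\quad\sum_k\kappa_k=4(\rho-a). \tag{10}$$

Applying (5) to $Q,T_1,\dots,T_4$ and Lemma 6 to $Q$ yields

$$W(K)\ge a(1-a)+\Omega. \tag{11}$$

We estimate $\Omega$ one corner at a time.

**Claim 1.** Under the conditions (9), both of the following are nonnegative:

$$E_1:=\omega+3s-6\gamma s+3\gamma^2-3\kappa,\qquad E_2:=\omega+s-4\gamma s+3\gamma^2-\kappa .$$

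*Proof.* For fixed $\gamma$ and $\kappa$, both expressions are affine in $s$. By (9), $s$ lies between the solution $s_-\in[\gamma,1]$ of $\kappa=2s_-(s_--\gamma)$ and $s_+:=(2+\kappa)/(4-2\gamma)$. It suffices to check these two values.

Let $s=s_-$ and $\delta:=s-\gamma\in[0,s]$. Then $\omega=2s\delta(3s^2-\delta^2)\ge6s^3\delta-2s^2\delta^2$. Using $2-3s^2\le3(1-s)$ in the last step, we get

$$\begin{aligned}
E_1&\ge3s(1-s)-6s(1-s^2)\,\delta+(3-2s^2)\,\delta^2,\\
E_2&\ge s(1-s)-2s(2-3s^2)\,\delta+(3-2s^2)\,\delta^2\\
&\ge s(1-s)-6s(1-s)\,\delta+(3-2s^2)\,\delta^2 .
\end{aligned}$$

The first and last quadratics in $\delta$ have positive leading coefficients. Their discriminants are nonpositive because

$$\begin{aligned}
3-2s^2-3s(1-s)(1+s)^2&=3\left(s^2+\tfrac s2-1\right)^2+\tfrac{s^2}4\ge0,\\
3-2s^2-9s(1-s)&=7s^2-9s+3>0 .
\end{aligned}$$

Now let $s=s_+$ and $r:=1-\gamma$. By (9), $\kappa\le2r$. Expanding gives

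$$\begin{aligned}
(4-2\gamma)E_1&=6r(1-\gamma+\gamma^2)+(2\gamma^3-4\gamma^2+8\gamma-9)\kappa+(4+2\gamma)\kappa^2\\
&=3\gamma^2(2r-\kappa)+6\gamma(r-\kappa)^2+2\gamma r^2\kappa+r(6r^2-9r\kappa+4\kappa^2).
\end{aligned}$$

All four terms are nonnegative, the last because $9^2<4\cdot6\cdot4$. Likewise,

$$\begin{aligned}
(4-2\gamma)E_2&=2r(1-3r+3r^2)+\left(\gamma(1+2r^2)-3r\right)\kappa+(4+2\gamma)\kappa^2\\
&\ge2r(1-3r+3r^2)-3r\kappa+4\kappa^2\\
&\ge r\left(2-\tfrac{105}{16}r+6r^2\right).
\end{aligned}$$

This is nonnegative because $(105/16)^2<48$. ∎

Summing Claim 1 over the corners and using (10), we obtain

$$\tfrac38\sigma\le\Omega+\tfrac34a,\qquad\tfrac38\sigma\le\Omega+\tfrac14(a+\rho). \tag{12}$$

Three cases remain.

**Case 1: $a\le\frac14$.** Then $a(1-a)\ge\frac34a$. The assertion follows from (11) and the first inequality in (12).

**Case 2: $a\ge\frac14$ and $\rho\le\frac12$.** Then $a\le\frac12$, and

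$$a(1-a)-\tfrac14(a+\rho)\ge\left(a-\tfrac14\right)\left(\tfrac12-a\right)\ge0 .$$

The assertion follows from (11) and the second inequality in (12).

**Case 3: $a\ge\frac14$ and $\rho\ge\frac12$.** Since $\rho\le1\le4a$, we have

$$\sqrt{a\rho}-a=\frac{\rho-a}{1+\sqrt{\rho/a}}\ge\frac{\rho-a}3 .$$

Inequality (8) and $|K|\ge\rho$ now give

$$W(K)\ge\tfrac12\rho+\tfrac16\rho(\rho-a)\ge\tfrac12\rho+\tfrac1{12}\left(\tfrac12-a\right).$$

At each corner, $h^2+l^2\le h+l$ implies $s^2\le s/2+t$. Hence $\sum_ks_k^2\le2-a$, and (10) yields

$$0\le\frac1{12}\sum_k\left(s_k-\tfrac32\gamma_k\right)^2\le\tfrac12\rho+\tfrac1{12}\left(\tfrac12-a\right)-\tfrac38\sigma .$$

The last two displays show that $W(K)\ge\frac38\sigma$. ∎

**Remark 2.** In the extremal family, the cuts touch $K_\varepsilon$ at vertices. This degeneracy is not essential. The polygon $K_\varepsilon\cap P_{\varepsilon(1-\varepsilon)}$ has the unique projected relaxation $P_{\varepsilon(1-\varepsilon)}$ and leads to the same limits.

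**Remark 3.** Theorems 1 and 3 place $V(K)$ between $|P||B|/16$ and $|P||B|/6$. The area of $P$ therefore determines the hull volume over the exact projection within a factor of $8/3$, without computing that projection.

### 4.2 Comparison with the McCormick relaxation

The inequalities of $P$ already shrink the McCormick tetrahedron before any new envelope is computed. To isolate the effect of the envelopes, let $M(P)$ be the volume of $H(B)\cap(P\times\mathbb R)$.

**Theorem 4.** Every projected relaxation $P$ satisfies

$$V(P)\ge\frac13M(P),$$

with equality for $K=P=D$.

*Proof.* Let $B=[0,1]^2$, so that $P$ is a clipped square. Consider a nondegenerate triangle removed at the origin, with legs $h,l$ and area $\tau$, and put $s=(h+l)/2$. On this triangle, the gap between the two sides of (1) is $\min\{x,y\}$. The region under this function is a pyramid of height $hl/(h+l)=\tau/s$, and its volume is $\tau^2/(3s)$. The other corners are symmetric.

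The removed triangles satisfy $\sum_k\tau_k=1-|P|$ and $\sum_ks_k\le2$. By the Cauchy–Schwarz inequality,

$$6M(P)=1-2\sum_k\frac{\tau_k^2}{s_k}\le1-(1-|P|)^2=|P|(2-|P|).$$

Averaging Theorem 2 and Lemma 6 with weights $\frac23$ and $\frac13$ gives

$$6V(P)\ge\tfrac13|P|+\tfrac13|P|(1-|P|)=\tfrac13|P|(2-|P|).$$

This proves the inequality. For $P=D$, we have $M(D)=\frac18$ and $V(D)=\frac1{24}$. ∎

## 5 Conclusion

We have shown that, once the variable bounds are tight, the area of a convex domain determines the volume of the bilinear hull within a factor of two. For the polygon of Müller, Serrano, and Gleixner, the hull is at most $8/3$ times as large as the hull over the exact projection. It is also at least one third as large as the McCormick relaxation over the same polygon. None of these constants can be improved.

Two questions remain open. First, a solver that keeps its linear relaxation implicitly intersects $H(P)$ with $K\times\mathbb R$. Theorem 3 also bounds the volume of this smaller set, but we have not determined the optimal constant for it. Second, one may spend more than eight linear programs on each bilinear term. Remark 1 gives a guarantee for every such scheme with a known area bound, but the best volume ratio attainable with a given number of linear programs is not determined here.
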